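\documentclass{article}

\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}

\title{Neural collapse under weight decay in the orthoplex regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier with $n$ classes and $d$-dimensional features is in the \textit{orthoplex regime} if $d+2\leq n\leq 2d$.
Neural collapse in this regime has been characterized for features and weights that are confined to the unit sphere.
We characterize it for the standard unconstrained features model with vanishing weight decay.
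Without biases, the limit is unique for every such $d$ and $n$.
The features and weights are oppositely stretched copies of a subset of the orthoplex, and so self duality fails unless $n=2d$.
With unpenalized biases and $d$ sufficiently large, the limit is again unique, but it undergoes a phase transition at $n=d+1+\sqrt{d/2}$, from a capped simplex to a subset of the orthoplex.
The latter result also determines the packings of $n\leq 2d$ equal balls with least second moment in all high dimensions.
\end{abstract}

\section{Introduction}

The last layer of a neural network classifier receives a feature vector $h\in\R^d$ and assigns the score $\langle w_k,h\rangle+b_k$ to each class $k\in[n]:=\{1,\ldots,n\}$.
Papyan, Han, and Donoho~\cite{PHD} observed that prolonged training produces a rigid geometry, which they named \textit{neural collapse}.
The features of class $k$ merge into a single point $h_k$, these points form a regular simplex, and the weights $w_k$ become a common multiple of the centered features $h_k-\bar h$.
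The last property is called \textit{self duality}.

The usual explanation is the \textit{unconstrained features model}~\cite{MPP}, in which the features $H=\{h_{k,i}\}_{k\in[n],i\in[m]}$ of $m$ examples per class are optimized along with $W=\{w_k\}_{k\in[n]}$ and $b\in\R^n$.
With cross-entropy loss and weight decay $\lambda>0$, the objective is
\[
\mathcal{L}^{(\lambda)}(W,H,b):=
\frac{1}{mn}\sum_{k=1}^n\sum_{i=1}^m-\log\bigg(\frac{\exp(\langle w_k,h_{k,i}\rangle+b_k)}{\sum_j\exp(\langle w_j,h_{k,i}\rangle+b_j)}\bigg)+\lambda E(W,H),
\]
where the \textbf{energy} is
\[
E(W,H):=\frac12\sum_{k=1}^n\|w_k\|^2+\frac1{2m}\sum_{k=1}^n\sum_{i=1}^m\|h_{k,i}\|^2.
\]
(Unequal decay rates for $W$ and $H$ reduce to this case by rescaling $W$ and $H$ reciprocally.)
When $d\geq n$, Zhu et al.~\cite{Zhu} derived the regular simplex from this model.
Once $n>d+1$, the simplex no longer fits in $\R^d$.
What takes its place?

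Exact answers have come from a modified model that drops the biases and replaces weight decay with the constraints $\|w_k\|=\|h_{k,i}\|=1$.
Jiang et al.~\cite{Jiang} showed that the low-temperature limits of this model are certain configurations called \textit{softmax codes}.
Alcala et al.~\cite{Alcala} then treated the \textbf{orthoplex regime} $d+2\leq n\leq 2d$.
They proved that the softmax codes in this regime are the optimal spherical codes, and that the features equal the weights.
They also compared these codes at positive temperature, where certain ``low-entropy'' and ``high-entropy'' unions of orthogonal simplices come out ahead.

It is tempting to expect the same geometry from weight decay.
Liu et al.~\cite{Liu} hypothesized that a self-dual, maximally separated spherical configuration emerges, and Gao et al.~\cite{Gao} gave an argument to this effect for gradient descent under additional assumptions.
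On the other hand, experiments in~\cite{Jiang} with weight decay produced features of unequal lengths.

In this paper, we determine the limits of the global minimizers of $\mathcal{L}^{(\lambda)}$ as $\lambda\to0$ in the orthoplex regime.
Throughout, we assume $d+2\leq n\leq 2d$ and write
\[
l:=n-d,\qquad r:=n-d-1.
\]
Two figures appear.
The \textbf{orthoplex pyramid} consists of the $n$ points
\[
\pm e_1,\ \ldots,\ \pm e_l,\ e_{l+1},\ \ldots,\ e_d.
\]
The \textbf{capped simplex} consists of the $d+1$ vertices of a regular simplex of edge length $\sqrt2$, along with the reflections of $r$ of these vertices through their opposite facets.
Our results are as follows.

\begin{center}
\begin{tabular}{llll}
\hline
biases & range & limiting figure & self dual?\\
\hline
absent or penalized & all $d$ and $n$ & stretched orthoplex pyramid & only if $n=2d$\\
free & $d$ large, $d>2r^2$ & capped simplex & yes\\
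free & $d$ large, $d\leq 2r^2$ & orthoplex pyramid & yes\\
\hline
\end{tabular}
\end{center}

In each case the limit is unique, whereas the spherical codes form a continuum when $n<2d$.
Also, when $n<2d$, the limiting features never have equal norms.

The case of free biases is equivalent to a classical problem: pack $n$ equal balls in $\R^d$ so that their centers have the least second moment.
The solutions are known as \textit{minimal-energy clusters}~\cite{SHDC}, or as the most power-efficient signal constellations~\cite{KA}.
Most work on them is low-dimensional and computational~\cite{GS,SHDC,AMB}; see~\cite{Second} for a recent finite reduction in arbitrary dimension.
Minimizing the largest norm instead of the average squared norm leads to spherical codes, for which the orthoplex regime was settled by Rankin~\cite{Rankin} in 1955.
To our knowledge, the corresponding classification for the second moment was not previously known.

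Section~\ref{sec.margin} passes from $\mathcal{L}^{(\lambda)}$ to two margin problems.
Section~\ref{sec.linear} solves the one without biases (Theorem~\ref{thm.linear}), and Section~\ref{sec.affine} solves the one with biases for large $d$ (Theorem~\ref{thm.affine}).
Section~\ref{sec.discussion} describes what remains open.

\section{Margin codes from vanishing weight decay}
\label{sec.margin}

We first identify the optimization problems that govern the limit $\lambda\to0$.

\begin{definition}\
\begin{itemize}
\item[(a)]
An \textbf{affine margin code} is a pair $(W,H)$ of least energy among those for which some $b\in\R^n$ satisfies
\begin{equation}\label{eq.margin}
\langle w_k-w_j,h_{k,i}\rangle+b_k-b_j\geq1\qquad\text{for all }j\neq k\text{ and }i\in[m].
\end{equation}
\item[(b)]
A \textbf{linear margin code} is a pair of least energy among those that satisfy~\eqref{eq.margin} with $b=0$.
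\item[(c)]
A \textbf{packing} is a configuration $Y=\{y_k\}_{k\in[n]}$ in $\R^d$ with $\|y_j-y_k\|^2\geq2$ for all $j\neq k$.
A \textbf{minimal-energy cluster} is a packing that minimizes $\sum_k\|y_k\|^2$.
\end{itemize}
\end{definition}

All three problems are feasible, as one sees by placing points on a large circle.
The minima are attained by compactness, since~\eqref{eq.margin} bounds the differences $b_k-b_j$ in terms of the energy.
Note that a minimal-energy cluster has its centroid at the origin.

The next lemma is an instance of the principle that weak regularization maximizes the margin~\cite{RZH}.
(The problem in (b) also governs unregularized gradient flow through its KKT points~\cite{Ji}; see~\cite{GKT} for a deep version.)

\begin{lemma}\label{lem.limit}
Let $(W_\lambda,H_\lambda,b_\lambda)$ minimize $\mathcal{L}^{(\lambda)}$.
As $\lambda\to0$, the pairs $(W_\lambda,H_\lambda)/\sqrt{\log(1/\lambda)}$ remain bounded, and each of their limit points is an affine margin code.
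If we instead impose $b=0$, or add a fixed positive multiple of $\lambda\|b\|^2$ to the objective, then the same holds with linear margin codes.
\end{lemma}

\begin{proof}
Put $t:=\log(1/\lambda)$, and take a margin code $(W,H)$ of the relevant type, with bias $b$ and energy $E_*$.
Evaluating at $(\sqrt tW,\sqrt tH,tb)$ shows that the optimal value is at most $\lambda(n+tE_*)$.
Hence
\[
E(W_\lambda,H_\lambda)/t\leq E_*+n/t.
\]
Also, every left-hand side $M$ of~\eqref{eq.margin} at the minimizer satisfies $\log(1+e^{-M})\leq mn\lambda(n+tE_*)$, and so $M\geq t-O(\log t)$.
If the bias is free, we may shift it to have sum zero, and then these inequalities show that $b_\lambda/t$ is bounded.
If the bias is penalized, then $\|b_\lambda\|^2=O(t)$, and so $b_\lambda/t\to0$.
Dividing by $t$, we see that every limit point is feasible and has energy at most $E_*$.
\end{proof}

\begin{lemma}\label{lem.cluster}
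In a margin code of either type, $h_{k,i}=h_k$ does not depend on $i$.
The affine margin codes are precisely the pairs with $w_k=h_k=y_k$ for some minimal-energy cluster $Y$.
\end{lemma}

\begin{proof}
Replacing the features of a class by their mean preserves~\eqref{eq.margin}, and it strictly lowers the energy unless they already coincide.
For the second claim, we pass to the midpoints $y_k:=(w_k+h_k)/2$, as in Minty's parameterization of monotone maps~\cite{Minty}.
Adding the constraints for $(j,k)$ and $(k,j)$ gives
\[
\|y_k-y_j\|^2\geq\langle w_k-w_j,h_k-h_j\rangle\geq2,
\]
while $E(W,H)=\sum_k\|y_k\|^2+\frac14\sum_k\|w_k-h_k\|^2$.
Conversely, given any packing $Y$, the choice $w_k=h_k=y_k$ and $b_k=-\frac12\|y_k\|^2$ makes the left-hand side of~\eqref{eq.margin} equal to $\frac12\|y_k-y_j\|^2\geq1$.
\end{proof}

Accordingly, we take $m=1$ from now on, and we identify each configuration with the matrix whose rows are its points.
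We write $\one$ for the all-ones vector, $P:=I-\frac1n\one\one^\top$ for the centering matrix, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product of matrices.
Inequalities between vectors are entrywise.
A \textbf{$k$-matching} is the $0$--$1$ adjacency matrix of a graph that consists of $k$ disjoint edges and any number of isolated vertices.
The following lemma plays the role that Radon's theorem plays in~\cite{Alcala}.

\begin{lemma}\label{lem.count}
Let $B$ be a square matrix with nonnegative entries.
Suppose $B^\top u=u$ for all $u$ in a subspace $U$ of dimension $r\geq1$ that contains no nonzero nonnegative vector.
Then
\[
\one^\top B\one+\tr B\geq2(r+1).
\]
If equality holds and $B$ has zero diagonal, then $B$ is an $(r+1)$-matching.
\end{lemma}

\begin{proof}
By the Perron--Frobenius theorem, there is a nonzero $f\geq0$ with $B^\top f=\rho f$, where $\rho\geq1$ is the spectral radius.
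Let $F$ be the orthogonal projection onto the $(r+1)$-dimensional $B^\top$-invariant subspace $U+\R f$.
For each $j$, we have $F_{jj}\leq1$ and
\begin{equation}\label{eq.proj}
\sum_{k\neq j}F_{jk}^2=F_{jj}-F_{jj}^2\leq\frac14.
\end{equation}
Therefore,
\[
r+1\leq r+\rho=\langle B,F\rangle\leq\tr B+\frac12\sum_{j\neq k}B_{jk}=\frac12\big(\one^\top B\one+\tr B\big).
\]
Suppose equality holds and the diagonal is zero.
Then $F_{jk}=F_{kj}=\frac12$ whenever $B_{jk}>0$, and by~\eqref{eq.proj}, the corresponding pairs $\{j,k\}$ are disjoint.
Each pair contributes the eigenvalues $\pm\sqrt{B_{jk}B_{kj}}$, and all other eigenvalues vanish.
Thus at least $r+1$ pairs have $B_{jk}B_{kj}\geq1$.
Since the entries of $B$ sum to $2(r+1)$, these pairs have $B_{jk}=B_{kj}=1$, and there are no others.
\end{proof}

\section{Without biases, self duality breaks}
\label{sec.linear}

Let $X=\{x_k\}_{k\in[n]}$ be the orthoplex pyramid, let $\bar x$ be its centroid, and put
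\[
c:=\sqrt{2l/n}.
\]
Let $\Lambda$ be the linear map that multiplies $\bar x$ by $\sqrt c$ and fixes every vector orthogonal to $\bar x$.
(If $n=2d$, then $\Lambda=I$.)
The main result of this section holds in every dimension:

\begin{theorem}\label{thm.linear}
Fix $d$ and $n$ with $d+2\leq n\leq2d$.
Up to relabeling the classes and applying a common orthogonal transformation, the only linear margin code is
\[
h_k=\Lambda x_k,\qquad w_k=\Lambda^{-1}(x_k-\bar x).
\]
Its energy is $n-1+\sqrt{2(n-d)/n}$.
\end{theorem}

In particular, $h_k-\bar h=\Lambda^2w_k$.
The weights span $\R^d$, and $\Lambda^2$ has the eigenvalues $1$ and $c$, so self duality fails whenever $n<2d$.

To prepare for the proof, consider any $(W,H)$ that satisfies~\eqref{eq.margin} with $b=0$.
We record its slacks in a nonnegative matrix $A$ with zero diagonal:
\[
A_{jk}:=\langle w_k-w_j,h_k\rangle-1\qquad(j\neq k).
\]
This matrix need not be symmetric.
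With $z_k:=\langle w_k,h_k\rangle-1$, we have
\begin{equation}\label{eq.logits}
WH^\top=I-A+\one z^\top.
\end{equation}
Since $W$ has $d$ columns, there is an $r$-dimensional subspace $U\subseteq\one^\perp$ that is annihilated by $W^\top$.
By~\eqref{eq.logits}, every $u\in U$ satisfies $A^\top u=u$.

We use two lemmas.
The first turns any vector in the unit cube into a lower bound on the energy, and the second supplies a good vector.

\begin{lemma}\label{lem.test}
Given a nonzero $\xi\in[0,1]^n$, put
\[
\eta:=\one-\xi,\quad s:=\one^\top\xi,\quad\pi:=\frac\xi s,\quad
\gamma:=\sqrt{1-\frac{\|\eta\|^2}n},\quad\beta:=1-\frac{n-s}{n(1+\gamma)}\in(0,1],
\]
and $L:=I-\frac{\eta\eta^\top}{n(1+\gamma)}$.
Then
\[
E(W,H)\geq n-1+\gamma+\frac{(1-\beta)\,\xi^\top(A-I)\xi+\beta\,\xi^\top(A-I)\one}{s}+\frac{\eta^\top A\eta}{n(1+\gamma)}.
\]
If equality holds, then $\one^\top W=0$ and $H=L(I-\one\pi^\top)W$.
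\end{lemma}

\begin{proof}
Put $R:=(I-\pi\one^\top)L$, so that $\one^\top R=0$.
Since $\|\eta\|^2=n(1-\gamma^2)$, we have $L^2=I-\frac1n\eta\eta^\top$.
The matrix $I-\pi\one^\top$ annihilates $\xi$, and so it sends $\eta$ and $\one$ to the same vector.
Hence
\[
RR^\top=(I-\pi\one^\top)P(I-\one\pi^\top)=P,
\]
and $R$ has operator norm $1$.
It follows that
\[
E(W,H)\geq\langle W,RH\rangle=\langle R^\top W,H\rangle,
\]
and equality requires both $W=RH$ and $H=R^\top W$.
By~\eqref{eq.logits} and $\one^\top R=0$,
\[
\langle W,RH\rangle=\langle R,I-A\rangle=n+\langle I-R,A-I\rangle.
\]
To conclude, substitute
\[
I-R=\pi\big((1-\beta)\xi+\beta\one\big)^\top+\frac{\eta\eta^\top}{n(1+\gamma)}
\]
and use $\|\eta\|^2/(n(1+\gamma))=1-\gamma$.
\end{proof}

\begin{lemma}\label{lem.fixed}
There exist a nonzero $\xi\in[0,1]^n$ and a number $D\geq0$ such that
\[
\xi^\top(A-I)\xi\geq D,\qquad\xi^\top(A-I)\one\geq D,\qquad\one^\top\xi+2D\geq2l.
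\]
\end{lemma}

\begin{proof}
The set $\{v\in[0,1]^n:v\leq A^\top v\}$ is nonempty, compact, and closed under entrywise maximum, so it has a largest element $v$.
The vector $\min(\one,A^\top v)\geq v$ also belongs to this set, and so it equals $v$.
Put $T:=\{k:v_k=1\}$ and $V:=[n]\setminus T$.
Then $\delta:=A^\top v-v$ is nonnegative and supported on $T$.
We take
\[
D:=\one^\top\delta=v^\top(A-I)\one=v^\top(A-I)v.
\]

The submatrix $A_{VV}$ has spectral radius less than $1$, since otherwise we could enlarge $v$ by a small multiple of a Perron vector of $A_{VV}^\top$.
Since $1$ is an eigenvalue of $A$, it follows that $T$ is nonempty.
It also follows that the matrices
\[
\Phi:=A_{TV}(I-A_{VV})^{-1},\qquad B:=A_{TT}+\Phi A_{VT}
\]
have nonnegative entries.
Any vector $u$ with $(A^\top u)_V=u_V$ satisfies
\[
u_V=\Phi^\top u_T,\qquad(A^\top u)_T=B^\top u_T.
\]
Taking $u\in U$ shows that the restrictions $u_T$ form an $r$-dimensional space that is fixed by $B^\top$ and contains no nonzero nonnegative vector.
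Taking $u=v$ gives $v_V=\Phi^\top\one$ and $B^\top\one=\one+\delta_T$.
Writing $\mu_k:=\max_{a\in T}A_{ka}$, Lemma~\ref{lem.count} now implies
\begin{equation}\label{eq.schurcount}
2l\leq|T|+D+\tr B=|T|+D+\sum_{k\in V}\sum_{a\in T}\Phi_{ak}A_{ka}\leq|T|+D+\sum_{k\in V}v_k\mu_k.
\end{equation}

Put $K:=\{k\in V:\mu_k\geq1\}$, and obtain $\xi$ from $v$ by raising the entries in $K$ to $1$.
For each $a\in T$, we have $\sum_{k\in V}v_kA_{ka}\leq(B^\top\one)_a=1+\delta_a$, and therefore
\[
\sum_{k\in V}\max(v_kA_{ka}-1,0)\leq\delta_a.
\]
Summing over $a$ gives $\sum_{k\in K}v_k\mu_k\leq|K|+D$.
Since $v_k\mu_k\leq\xi_k$ for $k\in V\setminus K$, inequality~\eqref{eq.schurcount} yields $2l\leq\one^\top\xi+2D$.

Finally, let $\zeta$ be either $\xi$ or $\one$.
Since $\zeta$ equals $1$ on $T\cup K$, we have $(A\zeta)_k\geq\mu_k\geq1$ for $k\in K$, and so
\[
\xi^\top(A-I)\zeta=\delta^\top\zeta+\sum_{k\in K}(1-v_k)\big((A\zeta)_k-1\big)\geq D.
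\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.linear}]
The proposed code is feasible because $\langle w_k-w_j,h_k\rangle=1-\langle x_j,x_k\rangle\geq1$.
If $n=2d$, its energy is $n=n-1+c$.
Otherwise, the squared components of the $x_k$ in the direction of $\bar x$ sum to $1$, and those of the $x_k-\bar x$ sum to $c^2$.
Both sums become $c$ after stretching.
The remaining components contribute $n-1$ to each of $\|W\|_F^2$ and $\|H\|_F^2$, so the energy is again $n-1+c$.

Now take any feasible $(W,H)$.
Since $\|\eta\|^2\leq\one^\top\eta=n-s$ and $s\leq n$, Lemmas~\ref{lem.test} and~\ref{lem.fixed} give
\[
E(W,H)-(n-1)\geq\gamma+\frac Ds\geq\sqrt{\frac sn}+\frac D{\sqrt{sn}}\geq\sqrt{\frac{s+2D}n}\geq c.
\]

Suppose equality holds throughout.
The last three inequalities force $D=0$ and make $\xi$ the indicator vector of a set $C$ of size $2l$.
The first forces
\[
\eta^\top A\eta=0,\qquad\xi^\top A\one=\xi^\top A\xi=2l,
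\]
where we use the fact that either $0<\beta<1$ or $\xi=\one$.
Thus $A\eta=0$, meaning the columns of $A$ outside $C$ vanish.
Every $u=A^\top u$ in $U$ is then supported on $C$, and Lemma~\ref{lem.count} shows that $A_{CC}$ is an $l$-matching.
In particular, $\pi^\top(I-A)=0$.

Consider the translate $W':=(I-\one\pi^\top)W$ of $W$.
By~\eqref{eq.logits} and the equality case of Lemma~\ref{lem.test},
\[
W'H^\top=I-A,\qquad HH^\top=LW'H^\top=L(I-A).
\]
The matrix $L$ is block diagonal.
It is the identity on $C$, and on the complement of $C$ (if nonempty) it is the invertible matrix $L_0:=I-\frac{1-c}{n-2l}\one\one^\top$.
Since $HH^\top$ is symmetric, the rows of $A$ outside $C$ must vanish as well.
After relabeling, we therefore have
\[
I-A=XX^\top,\qquad HH^\top=(I-A_{CC})\oplus L_0=X\Lambda^2X^\top.
\]
After an orthogonal transformation, $H=X\Lambda$.
Since $X$ has rank $d$, the identity $W'H^\top=XX^\top$ then gives $W'=X\Lambda^{-1}$.
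Finally, $\one^\top W=0$ implies $w_k=\Lambda^{-1}(x_k-\bar x)$.
\end{proof}

\section{With biases, a phase transition}
\label{sec.affine}

By Lemma~\ref{lem.cluster}, free biases restore self duality, and it remains to find the minimal-energy clusters.
Put
\[
\sigma_d(r):=2r+\frac{4r^2}d+\frac{4r(r-1)}{d^2}.
\]

\begin{theorem}\label{thm.affine}
There is an absolute constant $d_0$ such that the following holds whenever $d\geq d_0$ and $d+2\leq n\leq2d$.
Up to relabeling and isometry, there is exactly one minimal-energy cluster of $n$ points in $\R^d$, namely,
\begin{itemize}
\item[(a)] the capped simplex if $n<d+1+\sqrt{d/2}$, and
\item[(b)] the orthoplex pyramid if $n\geq d+1+\sqrt{d/2}$.
\end{itemize}
Its energy is $n-1+\frac1n\min\{\sigma_d(r),\,2r+2\}$.
\end{theorem}

As is customary for equiangular lines and two-distance sets (see, e.g.,~\cite{JTYZZ}), we convert the dimension constraint into an eigenvalue multiplicity.
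The \textbf{slack matrix} of a packing $Y$ has zero diagonal and off-diagonal entries $A_{jk}:=\frac12\|y_j-y_k\|^2-1\geq0$.
Write $S(A):=\one^\top A\one$.
Expanding the squared distances gives
\begin{equation}\label{eq.slack}
\sum_k\|y_k-\bar y\|^2=n-1+\frac{S(A)}n,\qquad
u^\top(I-A)u=\|Y^\top u\|^2\quad\text{for all }u\in\one^\perp.
\end{equation}
The quadratic form in~\eqref{eq.slack} vanishes on a subspace of dimension $r$, which suggests a relaxation.

\begin{definition}
A symmetric nonnegative matrix $A$ of order $d+1+r$ with zero diagonal is \textbf{$(d,r)$-admissible} if $u^\top Au\geq\|u\|^2$ for all $u$ in some $r$-dimensional subspace of $\one^\perp$.
It is \textbf{optimal} if it minimizes $S$ among such matrices.
\end{definition}

Optimal matrices exist by compactness.
We view $A$ as a weighted graph whose edges are the pairs with $A_{jk}>0$.
The advantage of the relaxation is that it behaves well under two operations.
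Adding an isolated vertex to a $(d,r)$-admissible matrix makes it $(d+1,r)$-admissible.
Deleting a vertex $k$ makes it $(d,r-1)$-admissible, as one sees by imposing $u_k=0$.

The slack matrix of the orthoplex pyramid is an $(r+1)$-matching, for which $S=2r+2$.
For the capped simplex, put $\kappa:=2/d$ and work in the hyperplane of $\R^{d+1}$ through $e_1,\ldots,e_{d+1}$.
The caps are the points $\kappa\one-(1+\kappa)e_i$ for $i\in[r]$.
The slack equals $1+\kappa$ between the $i$th cap and $e_i$, it equals $2\kappa+\kappa^2$ between two caps, and it vanishes otherwise.
This gives $S=\sigma_d(r)$.
Since $2r+2-\sigma_d(r)$ has the sign of $d(d-2r^2)-2r(r-1)$, we have
\begin{equation}\label{eq.compare}
\sigma_d(r)<2r+2\ \text{ if }d>2r^2,\qquad\sigma_d(r)>2r+2\ \text{ if }d=2r^2\text{ and }r\geq2.
\end{equation}

\begin{proposition}\label{prop.relaxed}
There is an absolute constant $d_0\geq3$ such that for $r\geq1$ and $d\geq\max\{d_0,2r^2\}$, every optimal $(d,r)$-admissible matrix $A$ satisfies one of the following:
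\begin{itemize}
\item[(a)]
$S(A)=\sigma_d(r)$, and there are $r$ disjoint edges $\{i,i'\}$, $i\in T$, such that every other edge has both ends in $T$.
\item[(b)]
$A$ is an $(r+1)$-matching.
\end{itemize}
\end{proposition}

We deduce the theorem first, and we spend the rest of the section on the proposition.

\begin{proof}[Proof of Theorem~\ref{thm.affine}]
Let $A$ be the slack matrix of a minimal-energy cluster.
By~\eqref{eq.slack}, it is $(d,r)$-admissible with $S(A)\leq\min\{\sigma_d(r),2r+2\}$.

\medskip\noindent
\textbf{Case I:} $d>2r^2$.
By~\eqref{eq.compare}, every optimal matrix satisfies Proposition~\ref{prop.relaxed}(a).
Hence the optimal value is $\sigma_d(r)$, and $A$ is optimal.
The $d+1$ points outside $T$ form a regular simplex of edge length $\sqrt2$.
For $i\in T$, the point $y_i\neq y_{i'}$ lies at distance $\sqrt2$ from every vertex of the facet opposite $y_{i'}$, so it is the reflection of $y_{i'}$ through that facet.

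\medskip\noindent
\textbf{Case II:} $d\leq2r^2$.
Then $r\geq2$ and $2r^2\geq d_0$.
By Proposition~\ref{prop.relaxed} and~\eqref{eq.compare}, the optimal $(2r^2,r)$-admissible matrices are the $(r+1)$-matchings.
Adding isolated vertices to $A$ gives a $(2r^2,r)$-admissible matrix with $S\leq2r+2$.
Thus $A$ is an $(r+1)$-matching, and the cluster has the same distances as the orthoplex pyramid.
\end{proof}

We prove Proposition~\ref{prop.relaxed} by induction on $r$ with $d$ fixed.
For the remainder of the section, assume $d\geq\max\{d_0,2r^2\}$ and that the proposition holds for all smaller $r$.
Fix an optimal matrix $A$, and put $S:=S(A)$ and $\theta:=r\kappa$.
Then
\[
S\leq\min\{\sigma_d(r),2r+2\}\leq4r,\qquad r\theta\leq1,\qquad\theta\leq\sqrt{2/d_0}.
\]
All implied constants below are absolute, and we choose $d_0$ so that $\theta$ is smaller than any absolute constant we require.
The induction hypothesis enters only through an exact inequality, so these constants do not accumulate.

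Let $\rho_i:=\sum_jA_{ij}$ denote the degree of vertex $i$, let $C$ be the set of non-isolated vertices, and put $N:=|C|$ and $p:=n-N$.
By the Courant--Fischer theorem, the symmetric operator $PA$ on $\one^\perp$ has $r$ orthonormal eigenvectors with eigenvalues at least $1$.
Let $V$ be the $n\times r$ matrix with these columns, and let $U$ be their span.

Our first lemma shows that $A$ is nearly regular on $C$.
It uses a dual embedding of the kind that appears in the optimization of graph eigenvalues~\cite{SBXD}.

\begin{lemma}\label{lem.regular}
There are vectors $\omega_1,\ldots,\omega_n,g\in\R^r$ such that
\begin{equation}\label{eq.dual}
\sum_i\|\omega_i\|^2=S,\qquad\langle\omega_i,\omega_j\rangle=1\ \text{ if }A_{ij}>0,\qquad\sum_jA_{ij}\omega_j=\omega_i+g\ \text{ for all }i.
\end{equation}
Furthermore, $1-O(\theta)\leq\rho_i\leq1+2\theta$ for every $i\in C$, and $N\leq2r+2$.
\end{lemma}

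\begin{proof}
Deleting vertex $i$ leaves a $(d,r-1)$-admissible matrix, and so $S-2\rho_i\geq\sigma_d(r-1)$.
Indeed, this is trivial for $r=1$, and otherwise it follows from the induction hypothesis and~\eqref{eq.compare}.
Thus
\[
\rho_i\leq\frac{\sigma_d(r)-\sigma_d(r-1)}2=1+\frac{4r-2}d+\frac{4(r-1)}{d^2}\leq1+2\theta.
\]

Next, $A$ minimizes $S(A')$ over symmetric nonnegative $A'$ with zero diagonal and $V^\top A'V\succeq I$.
This semidefinite program is strictly feasible.
By strong duality, there is $\Gamma\succeq0$ with $\tr\Gamma=S$ such that every off-diagonal entry of $V\Gamma V^\top$ is at most $1$.
Then
\[
S=\tr\Gamma\leq\langle V^\top AV,\Gamma\rangle=\langle A,V\Gamma V^\top\rangle\leq S.
\]
Hence $V\Gamma V^\top$ equals $1$ on every edge, and $(V^\top AV-I)\Gamma^{1/2}=0$.
Since $PAV=V(V^\top AV)$, it follows that $P(A-I)V\Gamma^{1/2}=0$.
The rows $\omega_i$ of $V\Gamma^{1/2}$ therefore satisfy~\eqref{eq.dual} for some $g$, and they sum to zero.

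Summing the last identity in~\eqref{eq.dual} gives $ng=\sum_j\rho_j\omega_j$.
By Cauchy--Schwarz, $n\|g\|\leq2S\leq8r$, and so $\|g\|\leq4\theta$.
Taking the inner product of the same identity with $\omega_i$ gives
\begin{equation}\label{eq.degree}
\rho_i=\|\omega_i\|^2+\langle g,\omega_i\rangle.
\end{equation}
Thus $\|\omega_i\|\leq1+O(\theta)$ for all $i$.
If $i\in C$, then $\langle\omega_i,\omega_j\rangle=1$ for some $j$, and so $\|\omega_i\|\geq1-O(\theta)$.
By~\eqref{eq.degree}, $\rho_i=1+O(\theta)$ on $C$, and in particular, $N=O(r)$.
Finally,
\[
\sum_i\rho_i\big(\|\omega_i\|^2-1\big)=\frac12\sum_{i,j}A_{ij}\|\omega_i-\omega_j\|^2\geq0,
\]
and therefore
\[
2r+2\geq\sum_{i\in C}\|\omega_i\|^2\geq N-\sum_{i\in C}(\rho_i-1)\big(\|\omega_i\|^2-1\big)\geq N-O(r\theta^2).
\]
Since $r\theta^2\leq\theta$ and $N$ is an integer, we conclude that $N\leq2r+2$.
\end{proof}

Let $\nu_1\geq\cdots\geq\nu_N$ denote the eigenvalues of $A_{CC}$.
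By Lemma~\ref{lem.regular}, they satisfy $|\nu_i|\leq1+2\theta\leq\frac32$.

\begin{lemma}\label{lem.cubic}
Suppose $k\leq N$ and $\varepsilon:=(\sum_{i\leq k}(\nu_i-1)^2)^{1/2}\leq\frac1{20}$.
Then $N\geq2k$.
If $N=2k$, then the edges of weight at least $1-6\varepsilon-2\theta$ form a perfect matching of $C$.
\end{lemma}

\begin{proof}
For $|\nu|\leq\frac32$, the polynomial
\[
\psi(\nu):=\tfrac12(3\nu-\nu^3)=1-\tfrac12(\nu-1)^2(\nu+2)=-1+\tfrac12(\nu+1)^2(2-\nu)
\]
is at least $1-2(\nu-1)^2$ and at least $-1+\frac14(\nu+1)^2$.
Since $\tr A=0$ and $\tr A^3\geq0$,
\[
0\geq\sum_i\psi(\nu_i)\geq2k-N-2\varepsilon^2+\frac14\sum_{i>k}(\nu_i+1)^2.
\]
This gives $N\geq2k$.
If $N=2k$, then every eigenvalue is within $3\varepsilon$ of $\pm1$, and so $\sum_jA_{ij}^2\geq1-6\varepsilon$ for every $i\in C$.
Hence row $i$ has an entry of size at least $(1-6\varepsilon)/\rho_i\geq1-6\varepsilon-2\theta$.
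The last quantity exceeds $\rho_i/2$, so there is exactly one entry this large.
\end{proof}

\begin{lemma}\label{lem.dichotomy}
Either $A$ is an $(r+1)$-matching, or $N=2r$ and $C$ has a perfect matching whose edges have weight $1-O(\sqrt\theta)$.
\end{lemma}

\begin{proof}
Admissibility gives $\nu_r\geq1$, and so $\sum_{i\leq r}(\nu_i-1)^2\leq4r\theta^2\leq4\theta$.
By Lemma~\ref{lem.cubic}, $N\geq2r\geq r+1$.

\medskip\noindent
\textbf{Case I:} $\nu_{r+1}\geq\frac{24}{25}$.
Then Lemma~\ref{lem.cubic} applies with $k=r+1$.
Since $N\leq2r+2$, we obtain $N=2r+2$ and a perfect matching $\mathcal M$ of $C$.
By~\eqref{eq.dual},
\[
2r+2\geq S=\sum_{\{i,j\}\in\mathcal M}\big(2+\|\omega_i-\omega_j\|^2\big)+\sum_{k\notin C}\|\omega_k\|^2.
\]
Thus $S=2r+2$, the vectors $\omega_i$ with $i\in C$ have norm $1$, and the others vanish.
There is an isolated vertex since $n>2r+2$, and at this vertex,~\eqref{eq.dual} gives $g=0$.
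By~\eqref{eq.degree}, all degrees are at most $1$, and so $A\preceq I$.
Hence $Au=u$ for all $u\in U$, and Lemma~\ref{lem.count} shows that $A$ is an $(r+1)$-matching.

\medskip\noindent
\textbf{Case II:} $\nu_{r+1}<\frac{24}{25}$.
Note that $d/2\leq p\leq d$, and consider the $N\times N$ matrix
\[
G:=I-A_{CC}+\tfrac1p\one\one^\top.
\]
The restriction $u\mapsto u_C$ is injective on $U$, since $u^\top Au\geq\|u\|^2$ depends only on $u_C$.
For $u\in U$, Cauchy--Schwarz and $\one^\top u=0$ give $\sum_{k\notin C}u_k^2\geq(\one^\top u_C)^2/p$, and so $u_C^\top Gu_C\leq0$.
Thus $G$ has at least $r$ nonpositive eigenvalues.
Since $G\succeq I-A_{CC}$, its other $N-r$ eigenvalues exceed $\frac1{25}$.
It follows that $G\preceq25G^2$.
Each entry $1+N/p-\rho_i$ of $G\one$ is $O(\theta)$, and so
\[
N+\frac{N^2}p-S=\one^\top G\one\leq25\|G\one\|^2=O(r\theta^2)=O(\theta).
\]
Since $N^2/p\geq4r^2/d$ and $S\leq\sigma_d(r)\leq2r+4r^2/d+\theta^2$, we obtain $N\leq2r+O(\theta)$.
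Hence $N=2r$, and Lemma~\ref{lem.cubic} with $k=r$ supplies the matching.
\end{proof}

It remains to make this approximate structure exact.
We will show that each matched pair has an end that meets no other edge.

\begin{proof}[Proof of Proposition~\ref{prop.relaxed}]
We may assume the second alternative in Lemma~\ref{lem.dichotomy}, so that $p=d+1-r$.
Write the matched pairs as $\{i,i'\}$ for $i\in T$, where $T$ contains one end of each pair.
By the degree bound, the total weight of the edges that leave the $i$th pair is
\[
\varepsilon_i:=\rho_i+\rho_{i'}-2A_{ii'}=O(\sqrt\theta).
\]
For any $u\in U$ and $\zeta\in\R$, the relation $\one^\top u=0$ gives
\begin{equation}\label{eq.lagrange}
u^\top Au\geq\sum_{k\in[n]}(u_k^2+2\zeta u_k)\geq\sum_{k\in C}(u_k^2+2\zeta u_k)-p\zeta^2.
\end{equation}

\medskip\noindent
\textbf{Step 1: Choosing the caps.}
For $u\in U$, define $u^\pm\in\R^T$ by $u_i^\pm:=(u_i\pm u_{i'})/2$.
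The matrix $A$ differs from the unweighted matching by a symmetric matrix whose absolute row sums are $O(\sqrt\theta)$.
Hence
\[
2\|u^+\|^2+2\|u^-\|^2=\|u_C\|^2\leq u^\top Au\leq2\|u^+\|^2-2\|u^-\|^2+O(\sqrt\theta)\|u_C\|^2,
\]
which implies
\begin{equation}\label{eq.cone}
\|u^-\|\leq\tfrac12\|u^+\|\qquad\text{for all }u\in U.
\end{equation}
Since $u\mapsto u_C$ is injective, $u\mapsto u^+$ is then a linear bijection $U\to\R^T$.
By~\eqref{eq.cone}, the map $u^+\mapsto\one-|u^-|$ is a contraction of $\R^T$, where the absolute value is entrywise.
Its fixed point gives $x\in U$ with $\max\{x_i,x_{i'}\}=1$ for every pair.
Exchanging the names within pairs as needed, we may assume
\[
x_i=1,\qquad x_{i'}=1-t_i,\qquad t_i\geq0\qquad\text{for all }i\in T.
\]
From here on, the indices $i$ and $j$ range over $T$.
For $i\neq j$, put $f_{ij}:=A_{ij'}+A_{i'j'}$, and let
\[
q_j:=\sum_{i\neq j}f_{ij},\qquad Q:=\sum_jq_j,\qquad\ell_i:=\kappa^2Q+3\sum_{j\neq i}f_{ij}^2.
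\]
Here $q_j$ is the total weight of the unmatched edges at $j'$, so our goal is to show $S=\sigma_d(r)$ and $Q=0$.
Note that both $q_i$ and $\sum_{j\neq i}f_{ij}$ are at most $\varepsilon_i\leq\frac12$.

\medskip\noindent
\textbf{Step 2: Bounding the matched edges.}
We claim that
\begin{equation}\label{eq.heavy}
A_{ii'}\geq1+\kappa-\ell_i.
\end{equation}
Fix $i$, and choose a nonzero $u\in U$ that vanishes on $T\setminus\{i\}$.
Then $|u_j^-|=|u_j^+|$ for $j\neq i$, so~\eqref{eq.cone} forces $u_i^+\neq0$ and $|u_i^-|\leq\frac12|u_i^+|$.
Scale so that $u_i+u_{i'}=2$.
Then $u_i,u_{i'}\in[\frac12,\frac32]$, and so
\[
\phi_j:=A_{ij'}u_i+A_{i'j'}u_{i'}\in[0,\tfrac32f_{ij}].
\]
Using $u_iu_{i'}\leq1$, and applying $2ab\leq a^2+b^2$ to the edges among the vertices $j'$ with $j\neq i$, we get
\[
u^\top Au\leq2A_{ii'}+\sum_{j\neq i}\big(2\phi_ju_{j'}+q_ju_{j'}^2\big).
\]
Combine this with~\eqref{eq.lagrange} for $\zeta=\kappa$, use $u_i^2+u_{i'}^2\geq2$, and minimize over each $u_{j'}$ to obtain
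\[
2A_{ii'}\geq2+4\kappa-p\kappa^2-\sum_{j\neq i}\frac{(\phi_j-\kappa)^2}{1-q_j}.
\]
The $j$th summand is at most $(\phi_j^2+\kappa^2)(1+2q_j)\leq\kappa^2+2\kappa^2q_j+6f_{ij}^2$.
Since $(p+r-1)\kappa^2=d\kappa^2=2\kappa$, this proves~\eqref{eq.heavy}.

This bound in turn improves our estimate of $\varepsilon_i$.
We have $\ell_i\leq\theta^2+3\varepsilon_i^2$, so~\eqref{eq.heavy} and the degree bound give
\[
\varepsilon_i\leq4\theta+2\ell_i\leq4\theta+2\theta^2+6\varepsilon_i^2.
\]
Since $\varepsilon_i=O(\sqrt\theta)$, it follows that $\varepsilon_i\leq5\theta$.
Consequently,
\begin{equation}\label{eq.small}
q_i\leq5\theta,\qquad\ell_i\leq76\theta^2,\qquad\sum_i\ell_i\leq(r\kappa^2+15\theta)Q\leq16\theta Q.
\end{equation}

\medskip\noindent
\textbf{Step 3: Comparing with the capped simplex.}
The vector $\one-x$ vanishes at $i$ and equals $t_i$ at $i'$.
Therefore,
\[
S-x^\top Ax=2\sum_i(A_{ii'}+q_i)t_i-\sum_{i,j}A_{i'j'}t_it_j\geq\sum_i\big(2A_{ii'}t_i+2q_it_i-q_it_i^2\big).
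\]
Meanwhile,~\eqref{eq.lagrange} with $\zeta=\theta$ gives
\[
x^\top Ax\geq2r+4r\theta-p\theta^2+\sum_i\big(t_i^2-2(1+\theta)t_i\big).
\]
Put $t_*:=\theta-\kappa=(r-1)\kappa$, and observe that
\[
2r+4r\theta-p\theta^2-rt_*^2=2r+2r^2\kappa+r(r-1)\kappa^2=\sigma_d(r).
\]
Adding the two inequalities and applying~\eqref{eq.heavy}, we arrive at
\begin{equation}\label{eq.final}
S-\sigma_d(r)\geq\sum_i\big((t_i-t_*)^2+2q_it_i-q_it_i^2-2\ell_it_i\big).
\end{equation}

If $r=1$, then $Q=0$ and $\ell_i=0$, so~\eqref{eq.final} gives $S\geq\sigma_d(r)$, as desired.
If $r\geq2$, then $\theta/2\leq t_*\leq\theta$, and~\eqref{eq.small} implies
\begin{align*}
q_it_i^2&\leq2q_i(t_i-t_*)^2+2q_it_*^2\leq\tfrac14(t_i-t_*)^2+2\theta t_*q_i,\\
2\ell_it_i&\leq\tfrac14(t_i-t_*)^2+4\ell_i^2+2t_*\ell_i\leq\tfrac14(t_i-t_*)^2+3t_*\ell_i.
\end{align*}
We also have
\[
\tfrac12(t_i-t_*)^2+2q_it_i\geq\tfrac1{80}t_*q_i.
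\]
Indeed, the second term suffices if $t_i\geq t_*/2$, and the first suffices otherwise because $q_i\leq10t_*$.
Substituting these three estimates into~\eqref{eq.final} and applying~\eqref{eq.small} once more gives
\[
0\geq S-\sigma_d(r)\geq\big(\tfrac1{80}-50\theta\big)t_*Q.
\]
Since $\theta$ is small, we conclude that $Q=0$ and $S=\sigma_d(r)$.
\end{proof}

\section{Discussion}
\label{sec.discussion}

We have determined the figures that vanishing weight decay selects in the orthoplex regime, and we have seen that both the figure and its self duality depend on how the biases are treated.

Theorem~\ref{thm.linear} holds in every dimension, but our proof of Theorem~\ref{thm.affine} requires a large $d_0$, which we have not tried to optimize.
Can one take $d_0=3$?
(For $(d,n)=(2,4)$, the two figures tie.)
The energy formula is at least correct for every $d$ at both ends of the regime.
Indeed, given a $(d,r)$-admissible matrix $A$ with subspace $U$, let $F$ be the orthogonal projection onto $U+\R\one$.
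By~\eqref{eq.proj},
\[
r+\frac{S(A)}n\leq\langle A,F\rangle\leq\frac{S(A)}2,
\]
and so $S(A)\geq2rn/(n-2)$.
The capped simplex attains this bound when $n=d+2$, and the orthoplex attains it when $n=2d$.

Our results also concern only global minimizers in the limit $\lambda\to0$.
Does gradient descent find them?
For $n<2d$, none of our limits is a low- or high-entropy code in the sense of~\cite{Alcala}.
Do rescaled versions of those codes take over as $\lambda$ grows?
Finally, the slack matrix formulation makes sense for every $n$, and one may ask whether it leads to exact solutions with $n>2d$.

\end{document}
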